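\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tS}{\widetilde S}

\title{A Short Consistency Proof for a Counting Process Model\\ of Influence on Twitter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia, Mankad and Michailidis (2014) model retweets and mentions on a fixed follower network by interacting counting processes. Their main theorem states that the maximum partial likelihood estimator is consistent as the number of topics $\Gamma$ grows, given integrable baselines, convergent average intensities and a positive definiteness condition. The last condition cannot be met as printed. We relax it to one that can: a connected parameter graph with nondegenerate second moments of the covariates or, alternatively, a nondegenerate information matrix. We then derive the theorem from one martingale bound and one application of the Cauchy--Schwarz inequality. The proof computes no limit of the likelihood, and needs neither bounded covariates nor independent topics. If different topics have no simultaneous responses, it also gives the rate $\Gamma^{-1/2}$.
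\end{abstract}

\section{Introduction}

Social media platforms record who reacts to whom and when, so the influence of an account can be judged by the activity it provokes. \citet{XMM}, henceforth XMM, build a Cox-type model on this idea. Each account has one parameter for its ability to draw responses and another for its readiness to respond, and the influence score is a function of these parameters. The statistical basis of the score is their Theorem~1, which says that the parameters are estimated consistently as more topics are observed.\footnote{All our comments concern the arXiv text. A revised version appeared in \emph{Technometrics} in 2016. As we recall, it imposes a Hessian condition similar to (C2) below, but we have not been able to check this.}

The proof in XMM follows \citet{AG}. It compensates the log likelihood ratio at every parameter value, computes a predictable variation, identifies a limit function, differentiates that function twice, and invokes a convergence theorem for concave functions. Other proofs for Cox models compare the score with the curvature of the likelihood, as \citet{FK} did for generalized linear models. The difficulty is then to control the curvature throughout a neighborhood of the true parameter. \citet[Theorem~3.2]{PW}, whose model is the closest to the present one, assume that the Hessian converges there. The short proof of \citet[Section~6]{HP} assumes bounded covariates, a restriction they relax by a harder argument. \citet[Lemma~3.2]{Huang} compare Hessians at nearby points, losing a factor exponential in the largest covariate difference in the sample; see also \citet{Kuchi}. In the XMM model the covariates are unbounded.

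In this paper we keep the score and curvature scheme, and obtain the curvature bound in one line. In any direction, minus the second derivative of the log partial likelihood is a sum $\sum w d^2$, where the $d$ are differences of covariates and only the weights $w>0$ depend on the parameter. By the Cauchy--Schwarz inequality,
\[
\sum w d^2\ \ge\ \frac{\bigl(\sum d^2\bigr)^2}{\sum d^2/w}.
\]
The numerator is free of the parameter, and a crude upper bound suffices for the denominator. This bounds the curvature from below on a whole ball at once.

Section~2 sets up the model. Section~3 states the theorem and explains how its conditions relate to those of XMM, one of which needs repair. Section~4 compares the proofs. The proof of the theorem is in Appendix~A. Appendix~B treats simultaneous responses in different topics and proves two propositions about the repaired condition.

\section{The model and the partial likelihood}

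Fix $n\ge2$ accounts. Put $L_{ij}=1$ if account $j$ follows account $i$, and $L_{ij}=0$ otherwise; in particular $L_{jj}=0$. For each topic $l=1,\dots,\Gamma$, let $N_j(t,l)$ count the \emph{responses} (retweets and mentions) of account $j$ up to time $t$, let $A_j(t,l)$ count its posts, and let $M_j=A_j+N_j$. These processes are adapted to a common filtration and are finite on $[0,t_0]$. As in XMM, the actions within one topic occur at distinct times.

Let $X(t,l)$ be the vector with entries $X_i(t,l)=\log(1+M_i(t-,l))$. The intensity of $N_j(\cdot,l)$ is
\begin{equation}\label{model}
\lambda_{j,l}(t)=\lambda_{0,l}(t)\exp\Bigl(\sum_i L_{ij}(\alpha_i+\beta_j)X_i(t,l)\Bigr),
\end{equation}
where the baselines $\lambda_{0,l}\ge0$ are unknown deterministic functions. With the normalization $\alpha_1=0$, the parameter is $\Omega=(\alpha_2,\dots,\alpha_n,\beta_1,\dots,\beta_n)\in\mathbb R^{2n-1}$. We write $\Omega$ for its true value and $\Omega'$ for an arbitrary one.

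Let $\Phi_j(\Omega)=(\alpha_1+\beta_j,\dots,\alpha_n+\beta_j)^\top$ and $D_j=\operatorname{diag}(L_{1j},\dots,L_{nj})$. For $x\in[0,\infty)^n$, define $Z_j(x)\in\mathbb R^{2n-1}$ and $s(x)$ by
\[
v^\top Z_j(x)=x^\top D_j\Phi_j(v)\quad(v\in\mathbb R^{2n-1}),
\qquad s(x)=\max_j\sum_iL_{ij}x_i .
\]
The exponent in \eqref{model} is then $\Omega^\top Z_j(X(t,l))$. The entries of $Z_j(x)$ are $L_{ij}x_i$ for $i\ge2$, the sum $\sum_iL_{ij}x_i$, and zeros. Hence $\|Z_j\|\le2s$ in the Euclidean norm.

For a family of functions $h=(h_j(x))_{j\le n}$, denote the sum of $h$ over all responses, and its compensator, by
\[
S(h)=\sum_{l,j}\int_0^{t_0}h_j(X(t,l))\,dN_j(t,l),\qquad
\tS(h)=\sum_{l,j}\int_0^{t_0}h_j(X(t,l))\,\lambda_{j,l}(t)\,dt .
\]
A single function of $x$ is regarded as a family that does not depend on $j$. The log partial likelihood has one term for each response, as in the proof of XMM:
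\begin{equation}\label{LL}
LL(\Omega')=S\bigl(\log p(\cdot,\Omega')\bigr),\qquad
p_j(x,\Omega')=\frac{\exp(\Omega'^\top Z_j(x))}{\sum_k\exp(\Omega'^\top Z_k(x))}.
\end{equation}
We write $G=\nabla LL(\Omega)$ and $H(\Omega')=\nabla^2LL(\Omega')$.

\section{Properties of the estimator}

The statement uses two averages over topics,
\[
E_j(t,\Omega')=\frac1\Gamma\sum_l\lambda_{0,l}(t)\,e^{\Omega'^\top Z_j(X(t,l))},\qquad
V_j(t)=\frac1\Gamma\sum_l\lambda_{j,l}(t)\,X(t,l)X(t,l)^\top .
\]
The \emph{parameter graph} has the $2n$ vertices $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n$, with $\alpha_i$ joined to $\beta_j$ when $L_{ij}=1$. Limits are taken as $\Gamma\to\infty$, and ``w.h.p.'' means with probability tending to one.

\begin{theorem}\label{main}
In the model of Section~2, assume the following.
\begin{itemize}
\item[(A)] $\int_0^{t_0}\lambda_{0,l}(t)\,dt<\infty$ for each $l$.
\item[(B)] For each fixed $\Omega'$ there are deterministic measurable functions $e_j(\cdot,\Omega')$ such that
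\[
\sup_{t\in[0,t_0]}\sum_j|E_j(t,\Omega')-e_j(t,\Omega')|\to_P0 .
\]
\item[(C)] For some $\kappa>0$, at least one of the following holds:
\begin{itemize}
\item[(C1)] the parameter graph is connected, and $\sum_j\int_0^{t_0}V_j(t)\,dt\succeq\kappa I$ w.h.p.;
\item[(C2)] $-\Gamma^{-1}H(\Omega)\succeq\kappa I$ w.h.p.
\end{itemize}
\end{itemize}
Then w.h.p.\ $LL$ has a unique maximizer $\hat\Omega$ over $\mathbb R^{2n-1}$, and
\[
\hat\Omega\to_P\Omega .
\]
If different topics have no simultaneous responses, then $\|\hat\Omega-\Omega\|=O_P(\Gamma^{-1/2})$.
\end{theorem}

Condition (A) is that of XMM. Condition (B) is the first of their three convergence requirements, without its uniformity over $\Omega'$. We do not assume that derivatives converge, or that the limits are continuous or bounded away from zero.

Their remaining hypothesis concerns the $n\times n$ Hessian of $E_j$ with respect to $\Phi_j$, which is
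\[
E_j^{(2)}(t,\Omega)=D_jV_j(t)D_j .
\]
They require it to converge, uniformly in $t$, to a positive definite matrix. This amounts to two demands: that $D_j=I$, and that $V_j(t)$ have a positive definite uniform limit. The first is impossible, because $L_{jj}=0$, so the printed theorem is vacuous if read literally. Condition (C1) relaxes both demands. It asks for a connected parameter graph in place of a complete bipartite one, and for definiteness only after summing over $j$ and integrating over $t$. Condition (C2) expresses the purpose that the hypothesis serves in their proof, namely nondegenerate curvature of the likelihood at the true parameter.

Connectivity cannot be dropped. If a component does not contain $\alpha_1$, adding a constant to its $\alpha$'s and subtracting it from its $\beta$'s changes neither the intensities nor $LL$. For the same reason, (C2) implies connectivity.

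One might instead repair the printed hypothesis by asking for definiteness only on the block of coordinates $\{i:L_{ij}=1\}$. The next two results show that, on a connected graph, this is unnecessary for i.i.d.\ topics with a positive baseline and insufficient in general.

\begin{proposition}\label{iid}
If the topics are independent and identically distributed, with a common integrable baseline that is positive on $[0,t_0]$, then the matrix inequality in (C1) holds for some $\kappa>0$. In this case (B) and a connected parameter graph suffice for $\hat\Omega\to_P\Omega$.
\end{proposition}

\begin{proposition}\label{example}
There is a model with independent topics and a connected parameter graph that has the following properties. Condition (A) holds, and (B) holds for $E_j$ and its first two derivatives, uniformly on compact sets of $\Omega'$. For every $j$ and $t>0$, the limit of $E_j^{(2)}(t,\Omega)$ is positive definite on the block $\{i:L_{ij}=1\}$. Nevertheless, with probability at least $1/2$, $LL$ is constant in one fixed direction for every $\Gamma$.
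\end{proposition}

\section{Discussion}

The saving in our proof comes from never asking what the likelihood converges to. Martingale theory is applied only to three fixed integrands: the score, the matrix $xx^\top$, and one envelope function. Uniformity in the parameter comes from an inequality that holds on every sample path. There is no limit function to differentiate, no Taylor remainder, and no theorem on the convergence of concave functions. Existence, uniqueness and the rate come out of the same estimate.

The argument also avoids a gap in the original proof. To identify their limit function, XMM replace an average over topics of logarithms by a logarithm of averages. These are not equal, since each topic has its own denominator in \eqref{LL}. Proposition~\ref{example} shows that the distinction matters: covariates can vary freely across topics while accounts within a topic remain indistinguishable in some direction.

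Finally, XMM allow event times in different topics to overlap, but their formula for the predictable variation has no terms linking different topics. It therefore presupposes that there are no simultaneous responses. Appendix~A is a complete proof in that setting. Lemma~\ref{ties} in Appendix~B is needed only for the case that their argument leaves out.

\appendix
\section{Proofs}

\subsection{The gradient and the Hessian of $LL$}

For a unit vector $v$, put $d_{jk}(x)=v^\top(Z_j(x)-Z_k(x))$. The second derivative of $-\log p_j$ in the direction $v$ is the variance of the numbers $v^\top Z_k$ under the probabilities $p_k$. Writing this variance as a sum over pairs, we get the standard formulas
\begin{gather}
G=S(h^\circ),\qquad h^\circ_j=Z_j-\sum_kp_k(\cdot,\Omega)Z_k,\label{grad}\\
-v^\top H(\Omega')v=S\Bigl(\sum_{j<k}p_j(\cdot,\Omega')\,p_k(\cdot,\Omega')\,d_{jk}^2\Bigr)\ge0.\label{hess}
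\end{gather}
Moreover $\tS(h^\circ)=0$, because $\lambda_{j,l}(t)$ is proportional to $p_j(X(t,l),\Omega)$ as $j$ varies.

\subsection{Sums over responses}

Call $h$ \emph{tame} if $|h_j(x)|\le Ce^{Cs(x)}$ for some constant $C$ and all $j,x$. Products of tame functions are tame. Vectors and matrices are treated entry by entry.

\begin{lemma}\label{lln}
Assume (A) and (B), and let $h$ be tame. Then $\tS(|h|)<c\Gamma$ w.h.p., for some constant $c$. If different topics have no simultaneous responses, then also $S(h)-\tS(h)=O_P(\Gamma^{1/2})$.
\end{lemma}

\begin{proof}
Let $\Omega_b$ be the parameter with all $\alpha_i=0$ and all $\beta_j=b$, so that $\Omega_b^\top Z_j(x)=b\sum_iL_{ij}x_i$. For suitable constants $C,b>0$,
\[
\sum_j|h_j|\,e^{\Omega^\top Z_j}\le Ce^{bs}\le C\sum_je^{\Omega_b^\top Z_j}.
\]
By (B), it follows that w.h.p.
\[
\tS(|h|)\le C\Gamma\int_0^{t_0}\sum_jE_j(t,\Omega_b)\,dt\le C\Gamma\int_0^{t_0}\Bigl(1+\sum_je_j(t,\Omega_b)\Bigr)dt .
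\]
The last integral is finite. Indeed, by (B), $e_j$ is within uniform distance $1$ of some realization of $E_j$, and that realization is integrable by (A), since each path of $X$ is bounded.

For the second claim we use the stopping argument of \citet{Lenglart}. Let $S_t,\tS_t$ be the same sums taken over $[0,t]$, and let $W_t=S_t(h)-\tS_t(h)$. Choose $c$ such that $\tS(h^2)<c\Gamma$ w.h.p. Let $\tau$ be the first time at which the continuous process $\tS_t(h^2)$ reaches $c\Gamma$, or $t_0$ if there is none. Then $\tau=t_0$ w.h.p. For counting processes without common jumps, the local martingale $W$ has predictable variation $\tS_t(h^2)$ \citep[Chapter~2]{FH}. Thus $\Ex W_\tau^2=\Ex\tS_\tau(h^2)\le c\Gamma$, and Chebyshev's inequality gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

For every tame $h$ we have
\begin{equation}\label{approx}
S(h)-\tS(h)=o_P(\Gamma).
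\end{equation}
This follows from Lemma~\ref{lln}, or from Lemma~\ref{ties} if simultaneous responses can occur. The constants and the events of high probability below do not depend on the unit vector $v$.

\medskip\noindent
\textbf{Step 1: The differences $d_{jk}$ are not small.} We claim that for some $a>0$, w.h.p.,
\begin{equation}\label{spread}
S\Bigl(\sum_{j<k}d_{jk}^2\Bigr)\ge a\Gamma\qquad\text{for all unit vectors }v .
\end{equation}
Under (C2), this follows from \eqref{hess}, since $p_jp_k\le1$.

Under (C1), every account has a follower, so $x_i\le s(x)$ and $xx^\top$ is tame. As $\tS(xx^\top)=\Gamma\sum_j\int_0^{t_0}V_j\,dt$, \eqref{approx} gives $S(xx^\top)\succeq\frac12\kappa\Gamma I$ w.h.p. Put $u_j=D_j\Phi_j(v)$. Then $d_{jk}=x^\top(u_j-u_k)$, so the left side of \eqref{spread} is at least
\[
\tfrac12\kappa\Gamma\sum_{j<k}\|u_j-u_k\|^2 .
\]
If this sum vanished, all the $u_j$ would be equal, and hence zero, because the $j$th entry of $u_j$ is zero. The coordinates of $v$ would then satisfy $\alpha_i+\beta_j=0$ on every edge of the parameter graph, and connectivity with $\alpha_1=0$ would force $v=0$. So the sum has a positive minimum on the unit sphere, which proves \eqref{spread}.

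\medskip\noindent
\textbf{Step 2: Curvature on a ball.} Let $\|\Omega'-\Omega\|\le1$ and $r=\|\Omega\|+1$, and write $p_j=p_j(\cdot,\Omega')$. From $\|Z_j\|\le2s$ we get $p_j\ge e^{-4rs}/n$ and $|d_{jk}|\le4s$. Therefore
\[
\sum_{j<k}\frac{d_{jk}^2}{p_jp_k}\le g:=8n^4s^2e^{8rs}.
\]
The function $g$ is tame and involves neither $\Omega'$ nor $v$. By Lemma~\ref{lln} and \eqref{approx}, $S(g)\le C\Gamma$ w.h.p., for some $C>0$. Now \eqref{spread}, the Cauchy--Schwarz inequality and \eqref{hess} give
\[
(a\Gamma)^2\le S\Bigl(\sum_{j<k}p_jp_kd_{jk}^2\Bigr)\,S\Bigl(\sum_{j<k}\frac{d_{jk}^2}{p_jp_k}\Bigr)
\le\bigl(-v^\top H(\Omega')v\bigr)\,C\Gamma .
\]
Thus, with $c=a^2/C$, w.h.p.\ $-H(\Omega')\succeq c\Gamma I$ on the whole unit ball around $\Omega$.

\medskip\noindent
\textbf{Step 3: Locating the maximizer.} Put $\rho=\|G\|/(c\Gamma)$. Since $h^\circ$ is tame and $\tS(h^\circ)=0$, \eqref{grad} and \eqref{approx} give $\rho\to_P0$. Work on the event that $\rho<1$ and the conclusion of Step~2 holds. By that conclusion and the concavity of $LL$,
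\[
\frac{d}{dy}LL(\Omega+yv)\le\|G\|-c\Gamma\min(y,1)<0\qquad\text{for all }y>\rho\text{ and }\|v\|=1 .
\]
Hence $LL$ attains its global maximum, and does so only in the closed ball of radius $\rho$ around $\Omega$. It is strictly concave on that ball, so the maximizer is unique, and $\|\hat\Omega-\Omega\|\le\rho\to_P0$. Without simultaneous responses, Lemma~\ref{lln} gives $\rho=O_P(\Gamma^{-1/2})$. \qed

\section{Additional results}

\subsection{Simultaneous responses in different topics}

Either form of (C) makes the parameter graph connected, so every account has a follower. The next lemma therefore applies under the hypotheses of Theorem~\ref{main}.

\begin{lemma}\label{ties}
Assume (A) and (B), and that every account has a follower. Then \eqref{approx} holds for every tame $h$, even if different topics have simultaneous responses.
\end{lemma}

\begin{proof}
Let $K\le\Gamma$ be the largest number of responses at one instant, and take $W,\tau,c$ as in the proof of Lemma~\ref{lln}. By Cauchy--Schwarz, the sum of squared jumps satisfies $[W]_\tau\le KS_\tau(h^2)$. Also $\Ex S_\tau(h^2)=\Ex\tS_\tau(h^2)\le c\Gamma$. The inequality of \citet{Davis}, in its continuous time form \citep[Theorem~26.12]{Kall}, states that $\Ex\sup_{t\le\tau}|W_t|\le C\,\Ex[W]_\tau^{1/2}$ for every local martingale starting at zero, with a universal constant $C$. Hence
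\[
\Ex|W_\tau|\le C(c\Gamma\,\Ex K)^{1/2}.
\]
Since $\tau=t_0$ w.h.p.\ and $K\le\Gamma$, it suffices to prove $K=o_P(\Gamma)$.

With $\Omega_1$ as in the proof of Lemma~\ref{lln}, put
\[
F(t,l)=\sum_je^{\Omega_1^\top Z_j(X(t,l))}=\sum_j\prod_i(1+M_i(t-,l))^{L_{ij}},\qquad e(t)=\sum_je_j(t,\Omega_1).
\]
The process $F(\cdot,l)$ is nondecreasing, and $F(t+,l)\ge F(t,l)+1$ at each response in topic $l$, because the responding account has a follower. By (B),
\[
\varepsilon:=\sup_t\Bigl|\Gamma^{-1}\sum_l\lambda_{0,l}(t)F(t,l)-e(t)\Bigr|\to_P0 .
\]
Consider the deterministic function $\psi=(\lambda_{0,1},\dots,\lambda_{0,\Gamma},e)$. For all but countably many $t$, there are times $t_m>t$ with $t_m\to t$ and $\psi(t_m)\to\psi(t)$. Indeed, an exceptional $t$ is isolated from the right in $\psi^{-1}(U)$ for some rational ball $U$, and a subset of the line has only countably many such points. (This observation goes back to W.~H.~Young.) Almost surely no response occurs at an exceptional time, since the compensators are continuous. Comparing $t$ with $t_m$ in the definition of $\varepsilon$, we find that at every response time $t$,
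\[
\sum_{l\text{ with a response at }t}\lambda_{0,l}(t)\le2\Gamma\varepsilon .
\]
So for each $\eta>0$ we have $K\le2\Gamma\varepsilon/\eta+R_\eta$, where $R_\eta$ counts all responses made while the baseline of their topic is below $\eta$.

Let $w=\sum_je^{\Omega^\top Z_j}$, which is tame. When $\lambda_{0,l}<\eta$, we have $\lambda_{0,l}w\le\sqrt\eta\,(1+\lambda_{0,l}w^2)$. The compensator of $R_\eta$ is therefore at most $\sqrt\eta\,(\Gamma t_0+\tS(w))$, which by Lemma~\ref{lln} is w.h.p.\ below $c'\sqrt\eta\,\Gamma$, with $c'$ independent of $\eta$. Stopping at that level and using Markov's inequality gives
\[
\limsup_{\Gamma\to\infty}P(K>2\delta\Gamma)\le\limsup_{\Gamma\to\infty}P(R_\eta>\delta\Gamma)\le c'\sqrt\eta/\delta
\]
for every $\delta>0$. Now let $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{iid}}

The matrix in (C1) is the average of the i.i.d.\ positive semidefinite matrices
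\[
Y_l=\sum_j\int_0^{t_0}\lambda_{j,l}(t)X(t,l)X(t,l)^\top dt .
\]
Let $u\ne0$ and choose $i$ with $u_i\ne0$. The intensity of $N_i(\cdot,1)$ is positive, so it jumps in $(0,t_0)$ with positive probability. At such a jump only the $i$th coordinate of $X(\cdot,1)$ changes, so $u^\top X(\cdot,1)$ is nonzero on an interval just before or just after it. Thus $P(u^\top Y_1u>0)>0$. It follows that the bounded matrices $Y_l/(1+\operatorname{tr}Y_l)\preceq Y_l$ have a positive definite mean, and the law of large numbers completes the proof. \qed

\subsection{Proof of Proposition \ref{example}}

Take $n=3$, $t_0=1$, $\lambda_{0,l}=1$ and $\Omega=0$, with the $N_j(\cdot,l)$ independent unit Poisson processes, set to zero at negative times. Account 1 follows 2 and 3, account 2 follows 1 and 3, and account 3 follows 1. The parameter graph is the path $\beta_3,\alpha_1,\beta_2,\alpha_3,\beta_1,\alpha_2$. Let accounts 1 and 2 echo each other after a delay $\delta_l=2^{-l}/18$:
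\[
A_1(t,l)=N_2(t-\delta_l,l),\qquad A_2(t,l)=N_1(t-\delta_l,l),\qquad A_3(t,l)=0 .
\]
All action times are almost surely distinct, and (A) holds.

Let $X^*$ be the covariate process with zero delay. On compact sets of $\Omega'$, each summand of $E_j$, and each of its derivatives, is bounded by a polynomial in the topic's total number of responses, which is Poisson. On a time interval of length $\eta$, $X(\cdot,l)$ is constant and equal to $X^*(\cdot,l)$, except with probability at most $3(\eta+\delta_l)$. The law of large numbers on finer and finer finite grids in $(t,\Omega')$ therefore gives the stated uniform convergence, and the limits are expectations computed with $X^*$. Here $X_1^*=X_2^*$ is independent of $X_3^*$, and for $t>0$ neither is constant. The three blocks are the second moment matrices of $(X_2^*,X_3^*)$, $(X_1^*,X_3^*)$ and $X_1^*$, so they are positive definite.

The expected number of pairs of responses in topic $l$ that lie within $\delta_l$ of each other is at most $9\delta_l$, and $\sum_l9\delta_l=1/2$. So with probability at least $1/2$ no topic has such a pair, and then $X_1=X_2$ at every response. Now add $y$ to each $\beta_j$ and subtract $y$ from $\alpha_3$. The three exponents increase by $yX_2$, $yX_1$ and $yX_1$. These amounts agree at every response, so $LL$ is unchanged for all $y$ and all $\Gamma$. \qed

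\medskip
If the posts are removed from this example, the same grid argument verifies (B), and Proposition~\ref{iid} gives (C1). The hypotheses of Theorem~\ref{main} can therefore be met.

\end{document}
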